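\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pm}{P^{\min}}

\begin{document}
\title{Entropy production and activity bound the rate of mutual information\\ in finite Markovian sensory networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropy production alone does not bound the rate of mutual information $\I$ between a signal and a sensory network. We prove that the entropy production $\sigma$ and the mean number of internal jumps per time $\A$ bound it together. For any finite bipartite Markov process in a steady state, with a signal that is unaffected by the network, $\I\le\sigma+\A\ln(1/\Pm)$, where $\Pm$ is the probability of the rarest signal state. For every signal and every value of $\sigma/\A$, suitable networks approach this limit on the information per jump. For a fixed signal with switching rate $\Gamma$, the best attainable rate is $\sigma+\Gamma\ln(1+\A/\Gamma)$, up to a correction bounded in terms of the signal alone. For a symmetric two-state signal we find the exact limit of this correction at large activity. We also obtain the exact rate of mutual information of the four-state toy model of Barato, Hartich and Seifert.
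\end{abstract}

\maketitle

\section{Introduction}

A cell learns about its surroundings through reactions whose rates respond to outside conditions. Driving these reactions consumes free energy, and in models of adaptation and of concentration sensing better performance requires more of it \cite{lan12,mehta12}. If the signal changes in time, a natural measure of performance is the rate of mutual information $\I$ between the trajectories of the signal and of the network \cite{tostevin09}.

Barato, Hartich and Seifert asked whether $\I$ is limited by the entropy production $\sigma$ \cite{bhs13}. They derived an upper bound $\I^{(u)}$ in terms of the transition rates, showed by examples that $\I$ can exceed $\sigma$, and concluded that no universal thermodynamic limit should be expected. They left the exact calculation of $\I$ open. Their upper bound was later extended to systems with feedback \cite{bhs13b,hbs14}.

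The general thermodynamic upper bounds that we know from later work concern other measures of information. These include the learning rate, which lies below both $\sigma$ and $\I$ \cite{hbs14,horowitz14,bhs14}, the time derivative of the equal-time mutual information \cite{karbowski23}, and the information per use of a channel that has time to relax \cite{freitas26}. Energetic costs of information rates have been calculated for particular channels \cite{bryant23,tasnim23}. Information theory limits the rate at which discrete events carry information, but these limits need a constraint on the peak value or the variance of the event rate \cite{kabanov78,davis80,lestas10}. The mean event rate is not enough, because a single event can be timed arbitrarily well.

Here we show that entropy production can take the place of such a constraint. We work in the setting of Ref.~\cite{bhs13}, in which a finite Markovian signal drives a finite network in a steady state. If the network makes $\A$ jumps per time and the rarest signal state has probability $\Pm$, then
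\begin{equation}
\I\le\sigma+\A\ln\frac{1}{\Pm}.
\label{intro}
\end{equation}
For an unbiased binary signal, any information beyond one bit per jump must therefore be paid for with entropy production. The size of the network, its rate constants and the speed of the signal do not enter. We show that (\ref{intro}) is the exact limit on the information per jump at each value of the entropy produced per jump. We also determine the best rate at given $\sigma$ and $\A$, up to an additive term bounded in terms of the signal.

Our starting point is the fact that $\I$ is explicit when every jump reveals the hidden state. This renewal structure has been used for Poisson-type and erasure channels \cite{sinzger20,gehri24,gorle26} and for entropy rates \cite{marzen17}. Without it, $\I$ is usually obtained numerically \cite{bhs13b,duso19,reinhardt23}. The new step is to compare the renewal expression with the entropy production.

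Section \ref{sec2} solves the toy model of Ref.~\cite{bhs13}. Section \ref{sec3} sets up the general problem, and section \ref{sec4} proves (\ref{intro}). Networks that approach the bound are built in section \ref{sec5}, and section \ref{sec6} treats large activity. A chemical example follows in section \ref{sec7}, equilibrium and feedback in section \ref{sec8}, and open questions in section \ref{sec9}.

\section{Toy model}
\label{sec2}

In the four-state model of Ref.~\cite{bhs13}, the signal flips between two values with rate $\gamma$. A binary internal variable flips with rate $k_+$ when it disagrees with the signal and with rate $k_-$ when it agrees. We take $k_+>k_->0$ and measure entropy in units of $k_B$. The entropy production and the internal activity are
\begin{equation}
\sigma=\frac{\gamma(k_+-k_-)}{k_++k_-+2\gamma}\ln\frac{k_+}{k_-},\qquad
\A=\frac{2k_+k_-+\gamma(k_++k_-)}{k_++k_-+2\gamma}.
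\end{equation}
The general inequalities (\ref{main}) and (\ref{logbound}) proved below become
\begin{equation}
\I\le\sigma+\A\ln2,\qquad \I\le\gamma\ln\left(2+\frac{k_++k_-}{\gamma}\right).
\end{equation}
Neither follows from the bound $\I^{(u)}$, recalled in (\ref{iu}). If $k_\pm\to\infty$ at a fixed ratio, then $\sigma/\A\to0$, while $\I^{(u)}/\A\to\ln[(k_++k_-)/(2\sqrt{k_+k_-})]$, which can be arbitrarily large. For weak coupling, $k_-\to k_+$, the older bound is the smaller one.

This model can also be solved exactly, although its jumps do not reveal the signal. Let $x_t$ be the odds that the two variables disagree, given the internal trajectory up to time $t$. By Bayes' rule, $x_t$ is a Markov process. It obeys $\dot x=V(x)$ between internal jumps. These occur with rate $r(x)$ and send $x$ to $q/x$, where
\begin{equation}
V(x)=\gamma(1-x^2)-(k_+-k_-)x,\qquad r(x)=\frac{k_-+k_+x}{1+x},\qquad q=\frac{k_-}{k_+}.
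\end{equation}
Let $z$ be the positive zero of $V$ and put $\nu=r(z)/[\gamma(z+1/z)]$. The result is
\begin{equation}
\I=\int dx\,\frac{f(x)}{1+x}\left[k_-\ln\frac{k_-}{r(x)}+xk_+\ln\frac{k_+}{r(x)}\right],
\label{toyexact}
\end{equation}
where $f$ is the probability density
\begin{equation}
f(x)\propto\frac{(1+x)(x+q)\,|z-x|^{\nu-1}\,|zx-q|^{\nu}}{(1+zx)^{\nu+2}\,(x+qz)^{\nu+1}}
\label{density}
\end{equation}
on the interval between $z$ and $q/z$. If $k_+k_-=\gamma^2$, this interval shrinks to the point $z$, which both the flow and the jumps leave fixed. Then $f$ is a unit mass at $z$ and $\I=\I^{(u)}$.

To prove (\ref{toyexact}), we first show that $f$ is stationary. The jump map is its own inverse, which makes the calculation similar to that for dichotomous noise \cite{horsthemke84}. Both the flow and the jumps preserve the interval, and $V$ has a constant sign inside it. The function $\Phi(x)=(1+x)|z-x|^\nu(1+zx)^{-\nu-1}$ solves $V\Phi'=-r\Phi$, and $f(x)\propto\Phi(x)\Phi(q/x)/|V(x)|$. The product $\Phi(x)\Phi(q/x)$ vanishes at both ends.

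For a $C^1$ function $\chi$, we integrate by parts and substitute $x\to q/x$ in the term containing the derivative of $\Phi(q/x)$. This gives
\begin{equation}
\int dx\,fV\chi'=\int dx\,fr\,[\chi(x)-\chi(q/x)].
\end{equation}
Hence the generator applied to $\chi$ has zero mean. The dynamics is smooth on a compact interval and preserves $C^1$ functions, so $f$ is stationary.

Now draw $x_0$ from $f$, choose the internal state uniformly, and let the signal disagree with it with odds $x_0$. The probability of disagreement is then constant in time. Since disagreement is itself a two-state Markov process, the model is in its steady state. Conditioning on $x_0$ changes the mutual information by at most $\ln4$, because $x_0$ affects the trajectories only through their initial state.

We finally use the standard formula for a jump process driven by an autonomous signal \cite{liptser01}. If its bounded jump rate is $w_t$ given both histories and $r_t$ given its own history, the mutual information grows at the rate $\langle w_t\ln w_t-r_t\ln r_t\rangle$. With $r_t=r(x_t)$, this is (\ref{toyexact}).

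\section{General framework}
\label{sec3}

The signal $X_t$ is an irreducible Markov process with $\Omega\ge2$ states $\alpha,\beta$ and rates $w^{\alpha\beta}$. We write $w^\alpha=\sum_{\beta\ne\alpha}w^{\alpha\beta}$ for its escape rates, $Q$ for its generator acting on row vectors, and $P^\alpha$ for its stationary distribution. Its switching rate is $\Gamma=\sum_\alpha P^\alpha w^\alpha$, and $\Pm=\min_\alpha P^\alpha$.

A network $Y_t$ has finitely many states $i,j$, at least two, and jumps with rates $w^\alpha_{ij}$ while the signal is in state $\alpha$. The two variables never jump together. We assume that the joint process is irreducible and stationary, with distribution $P_i^\alpha$, and we put $P_i=\sum_\alpha P_i^\alpha$. We also assume that $w_{ij}^\alpha>0$ implies $w_{ji}^\alpha>0$, since otherwise the entropy production is infinite.

Let $I_T$ be the mutual information between the two trajectories on $[0,T]$, and let $\I=\limsup_{T\to\infty}I_T/T$. Wherever we evaluate $\I$, the limit exists. The bound of Ref.~\cite{bhs13} is
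\begin{equation}
\I^{(u)}=\sum_{\alpha,i\ne j}P_i^\alpha w_{ij}^\alpha\ln\frac{w_{ij}^\alpha P_i}{\sum_\beta P_i^\beta w_{ij}^\beta}.
\label{iu}
\end{equation}

We need the fluxes $F_{ij}^\alpha=P_i^\alpha w_{ij}^\alpha$, the internal escape rates $\lambda_i^\alpha=\sum_{j\ne i}w_{ij}^\alpha$, and the internal flux out of and into a state,
\begin{equation}
u_i^\alpha=\sum_{j\ne i}F_{ij}^\alpha=P_i^\alpha\lambda_i^\alpha,\qquad v_i^\alpha=\sum_{j\ne i}F_{ji}^\alpha .
\end{equation}
Bold letters denote row vectors indexed by $\alpha$. Stationarity reads
\begin{equation}
\mathbf P_iQ=\mathbf u_i-\mathbf v_i .
\label{stationary}
\end{equation}
The activity in signal state $\alpha$ is $\A^\alpha=\sum_iu_i^\alpha=\sum_iv_i^\alpha$, and $\A=\sum_\alpha\A^\alpha$. The entropy production of the network is \cite{seifert12}
\begin{equation}
\sigma=\sum_{\alpha,i\ne j}F_{ij}^\alpha\ln\frac{w_{ij}^\alpha}{w_{ji}^\alpha}.
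\label{sigma}
\end{equation}
The total entropy production used in Ref.~\cite{bhs13} also contains that of the signal. This term is non-negative, does not depend on the network, and vanishes for a reversible signal. Our upper bounds therefore hold for the total as well.

By (\ref{stationary}), the learning rate \cite{hbs14,horowitz14,bhs14} has the two forms
\begin{equation}
l=\sum_{i,\alpha}(v_i^\alpha-u_i^\alpha)\ln P_i^\alpha=\sum_{i,\alpha\ne\beta}P_i^\alpha w^{\alpha\beta}\ln\frac{P_i^\alpha}{P_i^\beta}.
\label{learning}
\end{equation}
Two applications of the log-sum inequality give
\begin{equation}
\sigma=l+\sum_{\alpha,i\ne j}F_{ji}^\alpha\ln\frac{F_{ji}^\alpha}{F_{ij}^\alpha}\ \ge\ l+\sum_{i,\alpha}v_i^\alpha\ln\frac{v_i^\alpha}{u_i^\alpha}\ \ge\ l .
\label{secondlaw}
\end{equation}

Consider one sojourn of the network in a state with escape rates $\lambda^\alpha$, not all zero. With $\Lambda=\mathrm{diag}(\lambda^\alpha)$, define
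\begin{equation}
\rho(t)=e^{(Q-\Lambda)t},\qquad S^\alpha(t)=\sum_\beta\rho^{\alpha\beta}(t),\qquad R=\int_0^\infty dt\,\rho(t)=(\Lambda-Q)^{-1}.
\end{equation}
Since $Q$ is irreducible, the entries of $\rho(t)$ are positive for $t>0$ and decay exponentially. A sojourn that begins with signal $\alpha$ lasts a time $t$ and ends with signal $\beta$ with density $\rho^{\alpha\beta}(t)\lambda^\beta$. We set
\begin{equation}
G^\alpha(\lambda)=\sum_\beta\int_0^\infty dt\,\rho^{\alpha\beta}\lambda^\beta\ln\frac{S^\alpha}{\rho^{\alpha\beta}}
=-1-\sum_\beta\int_0^\infty dt\,\rho^{\alpha\beta}\lambda^\beta\ln\rho^{\alpha\beta}.
\label{G}
\end{equation}
The second form follows from $\sum_\beta\rho^{\alpha\beta}\lambda^\beta=-\dot S^\alpha$. The first has a non-negative integrand. By dominated convergence, $G^\alpha$ is continuous in $\lambda\ne0$.

We claim that every network obeys
\begin{equation}
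\I\le\I^*\equiv\sum_{i,\alpha}v_i^\alpha G^\alpha(\lambda_i).
\label{renewal}
\end{equation}
Equality holds if the network is \emph{revealing}, meaning that each transition $i\to j$ has a non-zero rate for at most one $\alpha$. The equality is an instance of the renewal formulas of Ref.~\cite{gehri24}, but we give a direct proof of both statements.

Let the network visit $i_0,\dots,i_N$, with jumps at $t_1<\dots<t_N$, and put $t_0=0$ and $t_{N+1}=T$. Let $L$ be the list of the signal values $\alpha_n=X_{t_n}$ for $0\le n\le N+1$. The path densities are
\begin{align}
p(Y|X)&=\frac{P_{i_0}^{\alpha_0}}{P^{\alpha_0}}\prod_{n=1}^Nw_{i_{n-1}i_n}^{\alpha_n}\ \exp\left(-\int_0^Tdt\,\lambda_{Y_t}^{X_t}\right),\label{path1}\\
p(Y,L)&=P_{i_0}^{\alpha_0}\prod_{n=1}^Nw_{i_{n-1}i_n}^{\alpha_n}\ \prod_{n=0}^N\rho_{i_n}^{\alpha_n\alpha_{n+1}}(t_{n+1}-t_n).
\end{align}
Inserting $p(Y)=p(Y,L)/p(L|Y)$ into $I_T=\langle\ln[p(Y|X)/p(Y)]\rangle$ gives
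\begin{equation}
I_T=H(X_0)-\A T-\Big\langle\sum_{n=0}^N\ln\rho_{i_n}^{\alpha_n\alpha_{n+1}}(t_{n+1}-t_n)\Big\rangle-H(L|Y),
\label{IT}
\end{equation}
where $H$ is the Shannon entropy.

The mean number of complete sojourns in $i$ that begin with $\alpha$, end with $\beta$ and have a length in $dt$ is $(T-t)v_i^\alpha\rho_i^{\alpha\beta}(t)\lambda_i^\beta\,dt$. Because $\rho$ decays exponentially, replacing $T-t$ by $T$ and integrating over all $t>0$ costs $O(1)$. The first and the last sojourn also contribute $O(1)$. Hence $I_T=T\I^*-H(L|Y)+O(1)$, which proves (\ref{renewal}). In a revealing network $Y$ determines $\alpha_1,\dots,\alpha_N$, so $H(L|Y)\le2\ln\Omega$ and $\I=\I^*$.

Any network can be made revealing without changing $\sigma$, $\A$ or $\I^*$. Attach $\Omega$ bits to it, and let a jump made in signal state $\alpha$ also flip bit $\alpha$. Every move can be undone, so the enlarged state space splits into closed irreducible classes. We keep one of them. Its stationary distribution projects onto $P_i^\alpha$. The three quantities are stationary averages of the same functions of $(\alpha,i)$ as before, so they are unchanged. Maximizing $\I$ at given $\sigma$ and $\A$ is thus the same as maximizing $\I^*$.

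\section{Thermodynamic bound}
\label{sec4}

Our first main result is that, for every signal and every network as defined in section \ref{sec3},
\begin{equation}
\I\le\I^*\le\sigma+\sum_\alpha\A^\alpha\ln\frac1{P^\alpha}\le\sigma+\A\ln\frac1\Pm .
\label{main}
\end{equation}

Only the middle inequality remains to be shown. Fix an internal state $i$. Equation (\ref{stationary}) and $\mathbf PQ=0$ give, respectively,
\begin{equation}
\mathbf v_iR_i=\mathbf P_i,\qquad \mathbf P\Lambda_iR_i=\mathbf P .
\label{green}
\end{equation}
We compare two measures on the triples $(\alpha,\beta,t)$,
\begin{equation}
\mu=v_i^\alpha\,\rho_i^{\alpha\beta}(t)\,\lambda_i^\beta,\qquad
\tilde\mu=P^\alpha\lambda_i^\alpha\,S_i^\alpha(t)\,u_i^\beta .
\end{equation}
The first counts the actual sojourns in $i$. Its marginal in $\alpha$ is $v_i^\alpha$, and by the first identity in (\ref{green}) its marginal in $\beta$ is $u_i^\beta$. Summing the components of the second identity gives
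\begin{equation}
\sum_\alpha P^\alpha\lambda_i^\alpha\int_0^\infty dt\,S_i^\alpha(t)=1 .
\end{equation}
Therefore $\mu$ and $\tilde\mu$ have the same total mass $\sum_\beta u_i^\beta$.

Since $v_i^\alpha>0$ implies $\lambda_i^\alpha>0$, the measure $\tilde\mu$ is positive wherever $\mu$ is. There,
\begin{equation}
\frac{\mu}{\tilde\mu}=\frac{v_i^\alpha}{u_i^\alpha}\ \frac{P_i^\alpha}{P_i^\beta}\ \frac1{P^\alpha}\ \frac{\rho_i^{\alpha\beta}(t)}{S_i^\alpha(t)} .
\end{equation}
The relative entropy of two measures of equal mass is non-negative. We integrate the logarithm of the four factors against $\mu$, using the marginals and (\ref{G}), and obtain
\begin{equation}
\sum_\alpha v_i^\alpha G^\alpha(\lambda_i)\le\sum_\alpha\left[v_i^\alpha\ln\frac{v_i^\alpha}{u_i^\alpha}+(v_i^\alpha-u_i^\alpha)\ln P_i^\alpha+v_i^\alpha\ln\frac1{P^\alpha}\right].
\label{local}
\end{equation}
After summation over $i$, the first two terms on the right add up to at most $\sigma$, by (\ref{learning}) and (\ref{secondlaw}). This proves (\ref{main}).

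\section{Optimal networks}
\label{sec5}

For a fixed signal, define the best rate compatible with budgets $s,a\ge0$ by
\begin{equation}
C(s,a)=\lim_{\epsilon\downarrow0}\ \sup\{\I:\ \sigma\le s+\epsilon,\ \A\le a+\epsilon\}.
\end{equation}
The supremum runs over networks of any finite size and with any finite rates. Our second main result is that, for every signal,
\begin{equation}
C(s,a)=s+a\ln\frac1\Pm-o(a)\qquad(a\to0),
\label{small}
\end{equation}
uniformly in $s$. Moreover, for every $y\ge0$ there is a sequence of networks with
\begin{equation}
\frac\sigma\A\to y,\qquad\frac\I\A\to y+\ln\frac1\Pm .
\label{perjump}
\end{equation}
Hence no continuous bound on $\I/\A$ in terms of $\sigma/\A$ and the signal can improve on (\ref{intro}) at any point.

For the proof we need another form of $G$. The equation $\dot\rho=\rho(Q-\Lambda)$ gives
\begin{equation}
-\frac{d}{dt}\sum_\beta\rho^{\kappa\beta}\ln\rho^{\kappa\beta}=\sum_{\alpha\ne\beta}w^{\alpha\beta}\rho^{\kappa\alpha}\ln\frac{\rho^{\kappa\alpha}}{\rho^{\kappa\beta}}+\sum_\beta\lambda^\beta\rho^{\kappa\beta}(1+\ln\rho^{\kappa\beta}).
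\end{equation}
The sum under the derivative vanishes at $t=0$ and at $t=\infty$. The singularities on the right at $t=0$ are at most logarithmic. Integration yields
\begin{equation}
G^\kappa(\lambda)=\sum_{\alpha\ne\beta}w^{\alpha\beta}\int_0^\infty dt\,\rho^{\kappa\alpha}\ln\frac{\rho^{\kappa\alpha}}{\rho^{\kappa\beta}} .
\label{balance}
\end{equation}
This is the balance between gain and loss of information known from filtering theory \cite{mitter05}. Multiply it by $v_i^\kappa$ and apply the log-sum inequality in $\kappa$ and $t$. With (\ref{green}), this gives
\begin{equation}
\I^*\ge l,
\label{lower}
\end{equation}
in agreement with Ref.~\cite{hbs14}.

Let $\mathcal R$ be the closure of the set of triples $(\sigma,\A,\I^*)$ of all networks. By section \ref{sec3}, $C(s,a)$ is the largest third coordinate among the points of $\mathcal R$ whose first two coordinates are at most $s$ and $a$. We use three constructions.

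\emph{Joining two networks.} Take a state $i$ of one network, a state $j$ of another, a signal state $\alpha$, and $0<\theta<1$. Add the single link
\begin{equation}
w_{ij}^\alpha=\epsilon(1-\theta)/P_i^\alpha,\qquad w_{ji}^\alpha=\epsilon\theta/P_j^\alpha,
\end{equation}
where the probabilities refer to the separate networks. The mixture of their steady states with weights $\theta$ and $1-\theta$ carries no net current through the link, so it is stationary. The entropy production is exactly the weighted mean of the two original values. As $\epsilon\to0$, also $\A$ and $\I^*$ tend to their weighted means. Thus $\mathcal R$ is convex.

\emph{A prescribed steady state.} Take two internal states and any positive $P_1^\alpha,P_2^\alpha$ with sum $P^\alpha$. Put $J^\alpha=(\mathbf P_1Q)^\alpha$, so that $|J^\alpha|\le\Gamma$. For $D\ge\Gamma$, the rates
\begin{equation}
w_{12}^\alpha=\frac{D+J^\alpha/2}{P_1^\alpha},\qquad w_{21}^\alpha=\frac{D-J^\alpha/2}{P_2^\alpha}
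\label{design}
\end{equation}
satisfy (\ref{stationary}). They give
\begin{equation}
\A=2\Omega D,\qquad \sigma-l=\sum_\alpha J^\alpha\ln\frac{2D+J^\alpha}{2D-J^\alpha}\le\frac{2\Omega\Gamma^2}{D}.
\label{designcost}
\end{equation}
Set $D=\Gamma$ and let one $P_1^\beta$ tend to zero, with the other components of $\mathbf P_1$ fixed. By (\ref{learning}), $l$ and hence $\sigma$ diverge at fixed $\A$. By (\ref{main}), (\ref{lower}) and (\ref{designcost}), $\I^*-\sigma$ stays bounded.

Now mix this network, with weight $t/\sigma$, into any point of $\mathcal R$. In the limit the point is shifted by $(t,0,t)$. So $\mathcal R$ is closed under this shift for every $t\ge0$, and
\begin{equation}
C(s+t,a)\ge C(s,a)+t .
\label{shift}
\end{equation}

\emph{Samplers.} A sampler is a single bit that flips in either direction with rate $\lambda^\alpha$. It has $P_i^\alpha=P^\alpha/2$ and
\begin{equation}
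\sigma=0,\qquad\A=\sum_\alpha P^\alpha\lambda^\alpha,\qquad\I^*=\mathcal J(\lambda)\equiv\sum_\alpha P^\alpha\lambda^\alpha G^\alpha(\lambda).
\label{sampler}
\end{equation}
Let $\lambda^\kappa=\epsilon$ for a rarest state $\kappa$, and let all other $\lambda^\alpha$ vanish. The matrix $Q-\Lambda$ has a simple eigenvalue $-\epsilon P^\kappa+O(\epsilon^2)$. Its other eigenvalues have negative real parts that stay away from zero. Therefore $\rho^{\kappa\beta}(t/\epsilon)\to P^\beta e^{-P^\kappa t}$ for every $t>0$ as $\epsilon\to0$.

Fatou's lemma, applied to the first form of (\ref{G}), gives $\liminf G^\kappa\ge\ln(1/\Pm)$. Hence $\mathcal R$ contains points $(0,a,a\ln(1/\Pm)-o(a))$ for small $a$. Shifting them by $t=s$ and using (\ref{main}) proves (\ref{small}). Shifting them by $t=ya$ proves (\ref{perjump}).

\section{Fast networks}
\label{sec6}

When the network jumps much more often than the signal, most jumps repeat what is already known. Our third main result quantifies this. For every signal there are constants $K$ and $K'$, depending on the signal only, such that for all $s,a\ge0$
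\begin{equation}
-K'\le C(s,a)-s-\Gamma\ln\left(1+\frac a\Gamma\right)\le K .
\label{large}
\end{equation}

For the symmetric two-state signal of section \ref{sec2}, where $\Gamma=\gamma$, we can identify the correction. For $0<p\le1/2$, let $h(p)=(1-2p)\ln[(1-p)/p]$. Let $p_*\simeq0.3233$ be the solution of $2\ln[(1-p)/p]=1/(1-p)$, and define $\phi$ by
\begin{equation}
\phi(h(p))=\ln\frac1p\quad\text{for }p_*\le p\le\frac12,\qquad
\phi(y)=y+c_*\quad\text{for }y\ge h(p_*).
\label{phi}
\end{equation}
Here $h(p_*)\simeq0.2612$ and $c_*=\ln(1/p_*)-h(p_*)\simeq0.8681$. Every network driven by this signal obeys
\begin{equation}
\I\le\gamma\ln\left(1+\frac\A\gamma\right)+\gamma\,\phi\!\left(\frac\sigma\gamma\right)\le\sigma+\gamma\ln\left(1+\frac\A\gamma\right)+c_*\gamma .
\label{binary}
\end{equation}
The first bound becomes exact for the best networks at large activity:
\begin{equation}
\lim_{a\to\infty}\left[C(s,a)-\gamma\ln\left(1+\frac a\gamma\right)\right]=\gamma\,\phi\!\left(\frac s\gamma\right),
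\label{frontier}
\end{equation}
uniformly in $s\ge0$.

Both upper bounds follow from an inequality that uses the same data as $\I^{(u)}$ but is only logarithmic in the internal rates. With the total escape rates $E_i^\alpha=\lambda_i^\alpha+w^\alpha$, every signal and network obey
\begin{equation}
\I\le\I^*\le\sum_{i,\alpha\ne\beta}P_i^\alpha w^{\alpha\beta}\ln\frac{E_i^\alpha+E_i^\beta}{w^{\alpha\beta}} .
\label{logbound}
\end{equation}

To prove it, take one term of (\ref{balance}) with $w^{\alpha\beta}>0$. Write $\xi=E_i^\alpha$, $\eta=E_i^\beta$ and $e_\xi(t)=e^{-\xi t}$, and let $*$ denote convolution in time. The master equation gives $\rho^{\kappa\alpha}=m*e_\xi$, where the non-negative measure $m$ is the influx into $\alpha$, including the initial mass. The total mass of $m$ is $\xi R^{\kappa\alpha}$. Keeping only the influx from $\alpha$ into $\beta$ gives $\rho^{\kappa\beta}\ge w^{\alpha\beta}\,m*e_\xi*e_\eta$. The log-sum inequality for the integration against $m$ then yields
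\begin{equation}
\int_0^\infty dt\,\rho^{\kappa\alpha}\ln\frac{\rho^{\kappa\alpha}}{\rho^{\kappa\beta}}\le R^{\kappa\alpha}\,(M-\ln w^{\alpha\beta}),\qquad
M=\xi\int_0^\infty dt\,e_\xi\ln\frac{e_\xi}{e_\xi*e_\eta}.
\label{conv}
\end{equation}

For $d=|\xi-\eta|>0$ we have $e_\xi*e_\eta=|e_\xi-e_\eta|/d$. Expanding $\ln(1-e^{-dt})$ gives
\begin{equation}
M=\ln d+\Psi\!\left(\frac{\min(\xi,\eta)}d\right),\qquad\Psi(x)=\sum_{n\ge1}\left(\frac1n-\frac1{n+x}\right),
\end{equation}
where for $\xi>\eta$ we used $\Psi(1+x)=\Psi(x)+1/(1+x)$. By convexity,
\begin{equation}
\Psi'(x)=\sum_{n\ge1}\frac1{(n+x)^2}\le\int_{1/2}^\infty\frac{dn}{(n+x)^2}=\frac2{1+2x}.
\end{equation}
Thus $\Psi(x)\le\ln(1+2x)$, which means $M\le\ln(\xi+\eta)$. This also holds for $\xi=\eta$, where $M-\ln\xi$ is Euler's constant. Inserting (\ref{conv}) into (\ref{balance}) and using $\mathbf v_iR_i=\mathbf P_i$ proves (\ref{logbound}).

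For the upper bound in (\ref{large}), put $g_i^\alpha=P_i^\alpha/P^\alpha$. We have $E_i^\alpha+E_i^\beta\le(g_i^\alpha E_i^\alpha+g_i^\beta E_i^\beta)/\min(g_i^\alpha,g_i^\beta)$. Together with $\max(0,\ln x)\le x/e$, this gives
\begin{equation}
\ln(E_i^\alpha+E_i^\beta)\le\ln\frac{g_i^\alpha E_i^\alpha+g_i^\beta E_i^\beta}{g_i^\alpha}+\ln\frac{g_i^\alpha}{g_i^\beta}+\frac{g_i^\beta}{e\,g_i^\alpha}.
\end{equation}
Average over $i$ with weights $g_i^\alpha$. By Jensen's inequality, the first term contributes at most $\ln[(\A+\Gamma)/\Pm]$. The last contributes $1/e$. The middle terms add up to
\begin{equation}
\sum_{\alpha\ne\beta}P^\alpha w^{\alpha\beta}\sum_ig_i^\alpha\ln\frac{g_i^\alpha}{g_i^\beta}=l,
\label{lKL}
\end{equation}
because $\sum_{\alpha\ne\beta}P^\alpha w^{\alpha\beta}\ln(P^\alpha/P^\beta)=0$. Since $l\le\sigma$, the upper bound holds with
\begin{equation}
K=\frac\Gamma e+\sum_{\alpha\ne\beta}P^\alpha w^{\alpha\beta}\ln\frac\Gamma{\Pm w^{\alpha\beta}} .
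\end{equation}

For the lower bound in (\ref{large}), take the sampler with $\lambda^\alpha=a$ for all $\alpha$. Then $G^\alpha$ is the Shannon entropy of row $\alpha$ of $e^{Qt}$, averaged over $t$ with density $ae^{-at}$. This entropy is at least $-y\ln y$, where $y=1-(e^{Qt})^{\alpha\alpha}=w^\alpha t+O(t^2)$. For a large enough constant $c$, it is therefore at least $-w^\alpha t\ln(\Gamma t)-ct$ for all $t>0$. Hence $\mathcal J\ge\Gamma\ln(a/\Gamma)-c'$, with $c'$ independent of $a$. Combining this with $C(0,a)\ge0$ and (\ref{shift}) completes the proof of (\ref{large}).

We turn to the symmetric signal, with states $A$ and $B$. Let $p_i=\min(P_i^A,P_i^B)/P_i$ and $\bar E_i=\sum_\alpha P_i^\alpha E_i^\alpha/P_i$. Then
\begin{equation}
E_i^A+E_i^B\le\frac{\bar E_i}{p_i},\qquad\sum_iP_i\bar E_i=\A+\gamma,\qquad l=\gamma\sum_iP_i\,h(p_i).
\end{equation}
Equation (\ref{logbound}) and Jensen's inequality give
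\begin{equation}
\I\le\gamma\ln\left(1+\frac\A\gamma\right)+\gamma\sum_iP_i\ln\frac1{p_i}.
\label{almost}
\end{equation}
Along the curve $(h(p),\ln(1/p))$, the inverse slope is
\begin{equation}
\frac{dh}{d\ln(1/p)}=1+p\left[2\ln\frac{1-p}p-\frac1{1-p}\right].
\end{equation}
The bracket decreases with $p$ and vanishes at $p_*$. As $p$ falls from $1/2$ to $p_*$, the slope of the curve therefore falls from infinity to one. For smaller $p$ it stays below one. It follows that $\phi$ is concave and increasing, that $\phi(y)\le y+c_*$, and that $\ln(1/p)\le\phi(h(p))$ for all $p$. The last sum in (\ref{almost}) is thus at most $\phi(l/\gamma)\le\phi(\sigma/\gamma)$, which proves (\ref{binary}).

It remains to attain this bound. Set $\gamma=1$ and fix $p\in[p_*,1/2]$. For large $k$, use the network (\ref{design}) with
\begin{equation}
P_1^A=P_2^B=\frac p2,\qquad P_1^B=P_2^A=\frac{1-p}2,\qquad D=\sqrt k .
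\end{equation}
Attach a bit that flips with rate $k$ in the configurations $(A,1)$ and $(B,2)$ and is frozen otherwise. The bit is uniformly distributed and produces no entropy. By (\ref{designcost}),
\begin{equation}
\sigma=h(p)+O(k^{-1/2}),\qquad\A=pk+4\sqrt k,
\end{equation}
and $\sigma=0$ exactly if $p=1/2$.

By symmetry it suffices to consider internal state $1$. Its escape rates are $\lambda^A=k+O(\sqrt k)$ and $\lambda^B$, which is of exact order $\sqrt k$. Put $\delta=\lambda^A-\lambda^B$. The ratios $x=\rho^{AB}/\rho^{AA}$ and $y=\rho^{BA}/\rho^{BB}$ start at zero and obey $\dot x=1+\delta x-x^2$ and $\dot y=1-\delta y-y^2$. Hence
\begin{equation}
x\le\frac{e^{\lambda^At}-1}{\lambda^A},\qquad y\le\frac1\delta,\qquad\rho^{\alpha\alpha}\ge e^{-(\lambda^\alpha+1)t}.
\end{equation}
Equation (\ref{balance}) reads $G^A=\int dt\,\rho^{AA}\omega(x)$ and $G^B=\int dt\,\rho^{BB}\omega(y)$. The function $\omega(x)=(x-1)\ln x$ is non-negative and decreases on $(0,1]$. In $G^A$ we keep only the times $\lambda^At\le\tau_0=\frac12\ln\lambda^A$, for which $x\le e^{-\tau_0}$. This gives
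\begin{align}
\lambda^AG^A&\ge(1-e^{-\tau_0})\,e^{-\tau_0/\lambda^A}\int_0^{\tau_0}d\tau\,e^{-\tau}\ln\frac{\lambda^A}{e^\tau-1}=\ln k-o(1),\\
\lambda^BG^B&\ge\frac{\lambda^B}{\lambda^B+1}\,\omega(1/\delta)=\ln k-o(1),
\end{align}
where we used $\int_0^\infty d\tau\,e^{-\tau}\ln(e^\tau-1)=0$.

By (\ref{stationary}), $v_i^\alpha=P_i^\alpha\lambda_i^\alpha[1+O(k^{-1/2})]$. Therefore
\begin{equation}
\I^*\ge\ln k-o(1)=\ln(1+\A)+\phi(h(p))-o(1).
\end{equation}
Choose $k$ such that $\A=a$. The function $C$ is non-decreasing in $s$, and $\phi$ is uniformly continuous on $[0,h(p_*)]$. A finite set of values of $p$ that includes $1/2$ therefore gives the lower bound in (\ref{frontier}) on this whole interval, to any prescribed accuracy. Equation (\ref{shift}) extends it to all larger $s$, which completes the proof.

Near equilibrium, $\phi(y)=\ln2+\sqrt{y/2}+O(y)$. In the limit of large activity, the gain from a small dissipation thus grows as its square root. Beyond $\sigma\simeq0.26\gamma$, each further unit of entropy buys exactly one unit of information.

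\section{Phosphorylation cycle}
\label{sec7}

In chemical models, several reactions may connect the same two internal states. The physical entropy production is then a sum over reactions. By the log-sum inequality, it is at least the value (\ref{sigma}) calculated from the summed rates. All our upper bounds therefore remain valid for it.

An example is the thermodynamically consistent model of Ref.~\cite{bhs13}, in which a receptor catalyzes the phosphorylation of a protein. There $\sigma=j\Delta\mu/k_BT$, where $j$ is the net rate of ATP hydrolysis and $\Delta\mu$ is its free energy. Suppose the receptor switches on and off with equal rates $\gamma$. By (\ref{main}) and (\ref{binary}), the total number of reaction events per time, forward and backward, must satisfy
\begin{equation}
\A\ge\max\left\{\frac{\I-\sigma}{\ln2},\ \gamma\left[e^{(\I-\sigma)/\gamma-c_*}-1\right]\right\}.
\end{equation}
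The same inequality holds for any finite number of proteins and any downstream cascade, with $\sigma$ and $\A$ referring to the whole network. An excess of $\I$ over $\sigma$ is possible, but a large excess needs exponentially many reaction events per switch of the receptor.

\section{Equilibrium networks and feedback}
\label{sec8}

For networks with $\sigma=0$, the optimization reduces to samplers at every activity. By (\ref{secondlaw}) and (\ref{lKL}), $\sigma=0$ forces $g_i^\alpha=g_i^\beta$ whenever $w^{\alpha\beta}>0$. Irreducibility then gives $P_i^\alpha=P_iP^\alpha$, so $v_i^\alpha=u_i^\alpha$ and
\begin{equation}
\I\le\I^*=\sum_iP_i\,\mathcal J(\lambda_i),\qquad\A=\sum_iP_i\sum_\alpha P^\alpha\lambda_i^\alpha .
\end{equation}
Conversely, joining samplers and making the result revealing approximates any such mixture with $\sigma=0$ exactly. Mixtures of samplers are thus optimal among networks without dissipation. In a sampler the signal changes only a time scale, which is the mechanism for equilibrium sensing pointed out in Ref.~\cite{bhs13}.

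The proof of (\ref{main}) also covers feedback, as in allosteric receptor models. Let the rates $w_i^{\alpha\beta}$ of $X$ depend on $i$, and let every transition have a reverse. Assume that the dynamics of each variable is irreducible when the other is held fixed. Let $\pi_X$ be the smallest probability in any of the stationary distributions of $X$ at fixed $Y$, and define $\pi_Y$ likewise. Then, in the steady state,
\begin{equation}
\I\le\sigma_{\rm tot}+\A_Y\ln\frac1{\pi_X}+\A_X\ln\frac1{\pi_Y},
\label{feedback}
\end{equation}
where $\sigma_{\rm tot}$ is the total entropy production and $\A_X,\A_Y$ are the activities of the two variables.

To see this, write the joint path density as $P_{i_0}^{\alpha_0}q_Xq_Y$. Here $q_Y$ is (\ref{path1}) without its first factor, and $q_X$ is its counterpart for $X$. Then
\begin{equation}
I_T=\Big\langle\ln\frac{q_Y}{p(Y)}\Big\rangle+\Big\langle\ln\frac{q_X}{p(X)}\Big\rangle+O(1),
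\end{equation}
which is the decomposition into two transfer entropies \cite{hbs14}.

The calculation (\ref{IT}) applies to the first term, with $Q$ replaced by the generator $Q_i$ during a sojourn in $i$. The proof of (\ref{local}) involves a single $i$, so it holds with $\mathbf P$ replaced by the stationary distribution of $Q_i$. The first inequality in (\ref{secondlaw}) is unchanged. The rate of the first term is therefore at most $\sigma+\A_Y\ln(1/\pi_X)$, with $\sigma$ given by (\ref{sigma}). Exchanging the two variables and adding the results gives (\ref{feedback}).

\section{Conclusion}
\label{sec9}

In finite bipartite Markov networks, neither entropy production nor activity limits the rate of mutual information by itself, but the two together do. Without feedback, we have found the exact limit on the information per jump, and the optimal rate for a fixed signal up to a bounded term. The excess of $\I$ over $\sigma$ discovered in Ref.~\cite{bhs13} is thereby quantified. Its largest possible value grows linearly with the activity at first and logarithmically once the network is faster than the signal.

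Several questions remain. We have not determined $C(s,a)$ exactly at intermediate activity, and we have the limit (\ref{frontier}) only for the symmetric two-state signal. The networks used to prove (\ref{shift}) contain rare but very fast transitions, so a cap on the rate constants may allow stronger bounds. Finally, our exact expressions for $\I$ cover the toy model and all revealing networks. We do not have a closed form for an arbitrary network.

\end{document}
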